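\documentclass[aps,prx,onecolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\ot}{\otimes}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Zd}{\mathbb{Z}_d}
\newcommand{\LC}{\Lambda_{\mathrm{Cl}}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{rethm}{Theorem}

\begin{document}
\title{Rigidity of entanglement for stabilizer states with the minimal support condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell and GHZ states can be converted reversibly into a continuum of non-stabilizer states by local operations and classical communication (LOCC) on many copies. We show that this never happens for a pure stabilizer state of prime-dimensional qudits that satisfies the minimal support condition. The condition holds for stabilizer perfect tensors with an even number $m\geq4$ of parties, for cluster states on periodic lattices of side at least five, and for all but an exponentially small fraction of stabilizer states with one qubit per party. For each such state we determine all finite-dimensional pure states that are reversibly interconvertible with it, at any rate. Up to local isometries, they are exactly the stabilizer states whose stabilizer group is locally isomorphic to the given one after the numbers of copies are matched. For any other pure state, a conversion that conserves the single-party entropies has exponentially small fidelity. The main tool is a robust theorem on local unitary versus local Clifford equivalence: if one of two stabilizer states satisfies the condition, their best overlaps under local unitaries and under local Clifford unitaries are polynomially related, with an exponent that depends only on the number of parties and the qudit dimension.
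\end{abstract}
\maketitle

\section{Introduction}

Stabilizer states~\cite{Gottesman} supply most of the multipartite entanglement used in quantum error correction, measurement-based computation and quantum networks. They also behave as discrete Gaussian states~\cite{BGJ}. In analogy with Gaussian extremality~\cite{WGC}, Bu~\cite{Bu} proved that they are the only states saturating certain uncertainty principles, and that they minimize every convex, locally invariant measure among the states with a given stabilizer group. These statements refer to a fixed Pauli basis, while entanglement is independent of local bases. We ask whether entanglement alone can single out stabilizer states.

The standard way to compare entanglement is to convert many copies of one state into many copies of another by LOCC~\cite{BBPS,BPRST}. The entropy of each party bounds the conversion rate, and a reversible conversion saturates all these bounds. For Bell and GHZ states, saturation says nothing about stabilizer structure, since every state $\sum_y\sqrt{p_y}\ket{y\cdots y}$ can be concentrated into them without loss~\cite{BBPS,BPRST}. In general, equal entropies do not imply reversibility~\cite{LPSW}, and it was recently proved that no finite set of states reversibly generates all three-qubit states~\cite{NoMREGS1,NoMREGS2}. That obstruction does not arise for stabilizer states of two or three parties, which decompose into Bell and GHZ states~\cite{Fattal,BFG}. From four parties on, there are infinitely many stabilizer states that are indecomposable under exact local unitaries~\cite{EKK}. We are not aware of a previous determination of which of them become equivalent asymptotically.

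The corresponding exact problem is to compare local unitary (LU) with local Clifford (LC) equivalence. The two differ in general~\cite{Ji}. Building on an argument of Rains~\cite{Rains}, Van den Nest, Dehaene and De Moor~\cite{VDD} showed that they agree for qubit states with the \emph{minimal support condition}; see also~\cite{ZCCC,ZCC}. These arguments need exact equality of states. An asymptotic protocol on $k$ copies may make errors and waste $o(k)$ copies, and the local overlap that we can extract from it is only $2^{-o(k)}$.

In this work, we solve the asymptotic problem for pure stabilizer states of prime-dimensional qudits with the minimal support condition, allowing any number of qudits per party. We first prove a robust LU--LC theorem, which remains useful at exponentially small overlaps. We then prove that \emph{any} finite-dimensional pure state that is reversibly interconvertible with such a state is itself a stabilizer state up to local isometries, and that reversibility is decided by linear algebra over $\Zd$. No Pauli structure is assumed for the second state. It is recovered from the equality case of an entropic uncertainty principle, of the kind proposed for study in~\cite{Bu}.

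Our proofs use several known ideas. The polynomial Freiman--Ruzsa theorem~\cite{GGMT} enters as it does in tolerant stabilizer testing~\cite{AD,BDH,ABD,MT}. Replacing one argument of a multilinear form by its dual is a device from additive combinatorics, called stashing in~\cite{Manners}. We also use canonical purifications~\cite{DF} and the interpolation proof of entropic uncertainty~\cite{Hirschman,OP}.

\section{Preliminary}

Throughout, $d$ is prime and all Hilbert spaces are finite-dimensional. There are $m$ parties. Party $i$ holds $n_i\geq1$ qudits, with Hilbert space $\cH_i$ of dimension $N_i=d^{n_i}$ and phase space $V_i=\Zd^{2n_i}$. The Pauli operators $w(x)$, $x\in V_i$, are orthonormal for the normalized trace, and they commute up to the phase $e^{2\pi i[x,y]/d}$ given by the symplectic form. For $x\in V=\bigoplus_iV_i$ we put $w(x)=\bigotimes_iw(x_i)$ and $\pi_ix=x_i$. The characteristic function of a state is $\Xi_\rho(x)=\Tr[\rho w(x)^\dag]$. For a pure state $\psi$, we write $\psi_B$ for its reduced state on a set $B$ of parties, and $S(\psi_B)$ for its entropy in bits.

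A pure state $\psi$ is a stabilizer state iff $|\Xi_\psi|$ takes only the values $0$ and $1$~\cite{BGJ,Bu}. The support of $\Xi_\psi$ is then a subspace $L=L^\psi$ with $L=L^\perp$, which is the stabilizer group modulo phases. Let $L_B$ consist of the elements of $L$ that vanish outside $B$, and let $N_B=\prod_{i\in B}N_i$. Then
\begin{equation}\label{eq:marg}
\psi_B=\frac1{N_B}\sum_{x\in L_B}\Xi_\psi(x)\bigotimes_{i\in B}w(x_i)
\end{equation}
is proportional to a projection of rank $N_B/|L_B|$.

We write $L^\psi\cong L^\phi$, and call the stabilizer groups \emph{locally isomorphic}, if there are invertible linear maps $f_i$ between the local phase spaces with $(\bigoplus_if_i)L^\psi=L^\phi$. The $f_i$ need not be symplectic. If they are, the states are LC equivalent. On a single qubit every invertible linear map is symplectic.

A set $B$ is a \emph{minimal support} of $\psi$ if $L_B\neq0$ and $L_{B'}=0$ for all $B'\subsetneq B$. In that case $\pi_i$ is injective on $L_B$ for every $i\in B$. Let $\cB$ be the family of minimal supports with at least three parties. We say that $\psi$ satisfies the \emph{minimal support condition} (MSC) if
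\begin{equation}\label{eq:msc}
V_i=\sum_{B\in\cB,\ B\ni i}\pi_iL_B\qquad\text{for every party }i.
\end{equation}
This is the multi-qudit form of the condition in~\cite{VDD}. It implies $\psi_i=I/N_i$. It passes to $\psi^{\ot k}$, regarded as a state of the same $m$ parties, with the same family $\cB$.

\begin{prop}[\bf States with the MSC]\label{prop:ex}
The following stabilizer states satisfy the MSC.
\begin{enumerate}
\item[(i)] Perfect tensors: $m\geq4$ is even, the $n_i$ are equal, and any $m/2$ parties are maximally mixed.
\item[(ii)] Graph states with one qudit per party, if the graph has minimum degree at least $2$ and girth at least $5$, or is a periodic cubic lattice of any dimension with side at least $5$.
\item[(iii)] All but a fraction $2^{-\Omega(m)}$ of the stabilizer states of $m$ qubits, with one qubit per party.
\end{enumerate}
\end{prop}

For pure states $\psi\in\bigotimes_i\cH_i$ and $\phi\in\bigotimes_i\cK_i$, the \emph{local overlap} is
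\begin{equation}
\Lambda(\psi,\phi)=\max\big\{|\bra{\phi}A_1\ot\cdots\ot A_m\ket{\psi}|\ :\ A_i:\cH_i\to\cK_i,\ \|A_i\|\leq1\big\}.
\end{equation}
If $\cK_i=\cH_i$, the maximum is attained by unitaries, and we write $\LC(\psi,\phi)$ for the maximum over Clifford unitaries. For $R>0$, we write $\psi\sim_R\phi$ if $\Lambda(\psi^{\ot k},\phi^{\ot l})\geq2^{-o(k)}$ along some sequence with $k\to\infty$ and $l/k\to R$.

Finally, $\psi$ converts to $\phi$ at rate $R$ if LOCC can take $\psi^{\ot k}$ to $\phi^{\ot l}$ with fidelity tending to $1$ and $l/k\to R$. The states are \emph{reversibly interconvertible at rate $R$} if, in addition, $\phi$ converts to $\psi$ at rate $1/R$. Every LOCC channel is \emph{separable}, meaning that it has product Kraus operators.

\section{Main results}

We state a one-shot result first and then its asymptotic consequences. The proofs are in the Appendix.

{\bf\textit{Extremality of Clifford unitaries for the local overlap.---}}Under the MSC, Clifford unitaries are optimal up to a fixed power.

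\begin{thm}[\bf Robust LU--LC theorem]\label{thm:robust}
There is a constant $C$, depending only on $m$ and the prime $d$, with the following property. If $\psi$ and $\phi$ are pure stabilizer states of the same $m$-party system and $\psi$ satisfies the MSC, then
\begin{equation}
\big(\Lambda(\psi,\phi)/2\big)^{C}\leq\LC(\psi,\phi)\leq\Lambda(\psi,\phi).
\end{equation}
\end{thm}

The exponent does not depend on the numbers $n_i$, so the theorem applies uniformly to tensor powers. It fails without a hypothesis on $\psi$. For qubit graph states that are LU but not LC equivalent~\cite{Ji}, the tensor powers have $\Lambda=1$, while $\LC$ decays exponentially by Lemma~\ref{lem:hom}.

{\bf\textit{Saturation of the entropy bounds.---}}We now let the second state be arbitrary.

\begin{thm}[\bf Rigidity]\label{thm:main}
Let $\psi$ be a pure stabilizer state of qudits of prime dimension $d$ that satisfies the MSC. Let $\phi$ be any pure state of the same parties, with any finite local dimensions, and let $R>0$. The following are equivalent.
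\begin{enumerate}
\item[(a)] $\psi$ and $\phi$ are reversibly interconvertible at rate $R$.
\item[(b)] $S(\psi_i)=RS(\phi_i)$ for every $i$, and along some sequence with $k\to\infty$ and $l/k\to R$, separable channels achieve fidelity at least $2^{-o(k)}$ for $\psi^{\ot k}\to\phi^{\ot l}$ or for $\phi^{\ot l}\to\psi^{\ot k}$.
\item[(c)] $\psi\sim_R\phi$.
\item[(d)] $R$ is rational, say $R=b/a$ in lowest terms, and up to local isometries $\phi$ is a stabilizer state of $d$-dimensional qudits with $(L^\psi)^{\oplus a}\cong(L^\phi)^{\oplus b}$.
\end{enumerate}
If these hold, local Clifford unitaries convert $\psi^{\ot4a}$ exactly into $\phi^{\ot4b}$ in the presence of the catalyst $\psi^{\ot a}\ot\phi^{\ot b}$. For odd $d$ no catalyst is needed.
\end{thm}

Thus, for these states, a conversion that conserves $m$ numbers, the single-party entropies, also conserves the stabilizer property, the prime $d$ and the stabilizer group. The equivalence of (b) and (d) can be restated as a strong converse.

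\begin{cor}[\bf Strong converse]\label{cor:sc}
In the setting of Theorem~\ref{thm:main}, suppose that $S(\psi_i)=RS(\phi_i)$ for all $i$ and that (d) fails. Then there is $c>0$ such that, for all large $k$ and all $l$ with $|l/k-R|\leq c$, every separable conversion between $\psi^{\ot k}$ and $\phi^{\ot l}$, in either direction, has fidelity at most $2^{-ck}$.
\end{cor}

{\bf Example: Graph states--}With one qubit per party, local isomorphism is the same as LC equivalence. At unit rate, collective operations and classical communication then give no new equivalences.

\begin{cor}\label{cor:graph}
Let $\psi$ be a stabilizer state with one qubit per party that satisfies the MSC. A pure state $\phi$ is reversibly interconvertible with $\psi$ at rate $1$ iff it equals $\psi$ up to local isometries.
\end{cor}

By Proposition~\ref{prop:ex}, this covers the five-qubit ring, periodic cluster states of side at least five, and almost all stabilizer states of many qubits.

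{\bf Example: Four-party perfect tensors--}For an $n\times n$ matrix $T$ over $\Zd$ such that $T$ and $T-I$ are invertible, let
\begin{equation}
\ket{\psi_T}=d^{-n}\sum_{x,y\in\Zd^n}\ket{x}\ket{y}\ket{x+y}\ket{x+Ty}.
\end{equation}
For fixed $n$, all these states have the same spectra on every set of parties.

\begin{cor}\label{cor:four}
The states $\psi_T$ and $\psi_{T'}$ are reversibly interconvertible at rate $1$ iff $T$ and $T'$ are similar matrices.
\end{cor}

Since $\psi_T\ot\psi_{T'}=\psi_{T\oplus T'}$, the multiplicity of each elementary divisor of $T$ is an additive conserved quantity on this family. Four-party stabilizer states therefore have infinitely many independent conservation laws, already for $d=2$. Table~\ref{tab} compares the examples.

\begin{table}[h]
\begin{tabular}{|l|l|}
\hline
Stabilizer state & Pure states reversibly interconvertible with it at rate $1$\\
\hline
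Bell or GHZ state & A continuum, including non-stabilizer states~\cite{BBPS,BPRST}\\
MSC & Stabilizer states with a locally isomorphic stabilizer group\\
MSC, one qubit per party & Only the state itself\\
\hline
\end{tabular}
\caption{\label{tab}Reversible conversions, with states identified up to local isometries.}
\end{table}

\section{Conclusion and Discussion}

We have determined the asymptotic LOCC class, among all finite-dimensional pure states, of every prime-dimensional stabilizer state with the minimal support condition. Only stabilizer states saturate all the single-party entropy bounds for conversion to or from such a state. This extremality property is operational and refers to no choice of basis.

We have not classified all stabilizer states. The GHZ state and the examples of~\cite{Ji} show that the statement must change when the MSC fails. It is natural to ask whether any two reversibly interconvertible stabilizer states are related by exact local unitaries on finitely many copies, with a catalyst. Our exponent $C$ is doubly exponential in $m$, and we have not tried to optimize it. The optimal rates between inequivalent states also remain open.

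\appendix

\section{Asymptotic conversion and the local overlap}

In this section $\psi$ and $\phi$ are arbitrary pure states. We use two standard facts about typical subspaces. For a fixed state $\rho$ and $\delta>0$, the eigenvalues of $\rho^{\ot k}$ outside the range $2^{-k(S(\rho)\pm\delta)}$ have exponentially small total weight. Also, the weight of $\rho^{\ot k}$ on subspaces of dimension at most $2^{k(S(\rho)-\delta)}$ is exponentially small, uniformly in the subspace.

\begin{lem}\label{lem:locc}
For any pure states $\psi$ and $\phi$, condition (b) of Theorem~\ref{thm:main} implies $\psi\sim_R\phi$.
\end{lem}
\begin{proof}
Let $\alpha$ be the input and $\beta$ the target, so that $\{\alpha,\beta\}=\{\psi^{\ot k},\phi^{\ot l}\}$. Taking adjoints shows that $\Lambda$ is symmetric, so it suffices to bound $\Lambda=\Lambda(\alpha,\beta)$. Let $M_t=\bigotimes_iM_{t,i}$ be the Kraus operators. The fidelity is $F=\sum_t|\bra\beta M_t\ket\alpha|^2$.

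Fix $\delta>0$ and put $s_i=kS(\psi_i)$. Both $\alpha_i$ and $\beta_i$ have entropy $s_i+o(k)$.Choose typical projections $P_i$ of rank at most $2^{s_i+\delta k}$ such that $P=\bigotimes_iP_i$ satisfies $\|\alpha-P\alpha\|\leq2^{-ck}$, where $c=c(\delta)>0$.
Let $q_i=\lceil2^{s_i-\delta k}\rceil$, and let $Q_{t,i}$ project onto the orthogonal complement of the $q_i-1$ leading left singular vectors of $M_{t,i}P_i$. Then
\[
\|Q_{t,i}M_{t,i}P_i\|^2\leq\|M_{t,i}P_i\|_{\HS}^2/q_i .
\]
After decreasing $c$, the projections $Q_t=\bigotimes_iQ_{t,i}$ satisfy $\|\beta-Q_t\beta\|\leq2^{-ck}$ for all $t$. The triangle inequality and $\sum_tM_t^\dag M_t=I$ now give
\[
\sqrt F-2\cdot2^{-ck}\leq\Big(\sum_t|\bra\beta Q_tM_tP\ket\alpha|^2\Big)^{1/2}
\leq\Lambda\Big(\frac{\sum_t\|M_tP\|_{\HS}^2}{\prod_iq_i}\Big)^{1/2}
=\Lambda\Big(\frac{\Tr P}{\prod_iq_i}\Big)^{1/2}\leq2^{m\delta k}\Lambda .
\]
Since $F\geq2^{-o(k)}$ and $\delta$ is arbitrary, $\Lambda\geq2^{-o(k)}$.
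\end{proof}

The \emph{canonical purification} of $\psi_B$ is the operator $\sqrt{\psi_B}$, regarded as a unit vector. It has $2|B|$ parties, a row index $j$ and a column index $j'$ for each $j\in B$. It respects tensor powers.

\begin{lem}\label{lem:inv}
Suppose that $\psi\sim_R\phi$. Then $S(\psi_B)=RS(\phi_B)$ and $\sqrt{\psi_B}\sim_R\sqrt{\phi_B}$ for every set $B$. The relation $\sim_R$ is also preserved by merging parties.
\end{lem}
\begin{proof}
Up to an exponentially small error, $\psi^{\ot k}$ has Schmidt rank at most $2^{k(S(\psi_B)+\delta)}$ between $B$ and its complement. Local contractions do not increase this rank. If $S(\psi_B)<RS(\phi_B)$ and $\delta$ is small, unit vectors of such rank have exponentially small overlap with $\phi^{\ot l}$, a contradiction. The opposite inequality is excluded in the same way.

For contractions $A_i$, put $A_B=\bigotimes_{i\in B}A_i$. The Schmidt decomposition and H\"older's inequality give
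\begin{equation}\label{eq:uhl}
\Big|\bra\phi\bigotimes_iA_i\ket\psi\Big|\leq\big\|\sqrt{\phi_B}A_B\sqrt{\psi_B}\big\|_1\leq\big\|\phi_B^{1/4}A_B\psi_B^{1/4}\big\|_{\HS}
=\Big(\Tr\big[\sqrt{\phi_B}A_B\sqrt{\psi_B}A_B^\dag\big]\Big)^{1/2}.
\end{equation}
Hence $\Lambda(\sqrt{\psi_B},\sqrt{\phi_B})\geq\Lambda(\psi,\phi)^2$, and we apply this to the tensor powers. Merging parties can only increase $\Lambda$.
\end{proof}

\section{The robust LU--LC theorem}

In this section $\psi$ is a stabilizer state with the MSC, and $\phi\in\bigotimes_i\cK_i$ is any pure state. The letter $C$ denotes a constant that depends only on $m$ and $d$ and may change from line to line. We always take $K\geq2$. We use two results from additive combinatorics.

\emph{Noncommutative Balog--Szemer\'edi--Gowers theorem}~\cite{Tao}. There is an absolute constant $c$ with the following property. Let $\Omega$ be a finite nonempty subset of a group, in which $z_1^{-1}z_2=z_3^{-1}z_4$ has at least $|\Omega|^3/K$ solutions. Then there is a set $Z=Z^{-1}$ containing the identity, with $|Z^t|\leq K^{ct}|\Omega|$ for all $t\geq1$, such that some left translate of $Z$ contains at least $K^{-c}|\Omega|$ points of $\Omega$.

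\emph{Polynomial Freiman--Ruzsa theorem}~\cite[Theorem 1.1]{GGMT}. A finite nonempty subset $Z$ of a vector space over $\Zd$ with $|Z+Z|\leq K|Z|$ is covered by $(2K)^{O(d^3)}$ cosets of a subspace of size at most $|Z|$.

We define a \emph{$K$-matching} from $\psi$ to $\phi$ to consist of contractions $A_i:\cH_i\to\cK_i$ and, for each $B\in\cB$, a finite group $\Gamma_B$ of product unitaries $g=\bigotimes_{i\in B}g_i$ that fix $\ket\phi$, such that:
\begin{enumerate}
\item[(M1)] $|\bra\phi\bigotimes_iA_i\ket\psi|\geq1/K$;
\item[(M2)] $A_i=Q_iA_i$, where $Q_i$ is the spectral projection of $\phi_i$ for the interval $[1/(KN_i),K/N_i]$;
\item[(M3)] $|\Gamma_B|\geq|L_B|/K$, and $\sum_{g\in\Gamma_B}|\Tr[g_i\phi_i]|\leq K$ for each $i\in B$.
\end{enumerate}
A $K$-matching is also a $K'$-matching for $K'\geq K$. The factors $g_i$ are defined up to phases. They commute with $\phi_i$, and hence with $Q_i$, because $g$ fixes $\ket\phi$.

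On operators $Y:\cH_i\to\cK_i$ we use the inner product $\langle Y,Y'\rangle=\Tr[Y^\dag Y']/N_i$. Its norm satisfies $\|Y\|_2\leq\|Y\|$. Define
\[
\cW(x,g)Y=g_iYw(x)^\dag,\qquad r_i(x,g)=|\langle A_i,\cW(x,g)A_i\rangle|^2\qquad(x\in V_i).
\]
Then $\cW$ is a projective unitary representation that preserves the operator norm. Moreover $r_i(z)=\langle u,\varrho(z)u\rangle$, where $\varrho=\cW\ot\overline\cW$ is an ordinary unitary representation and $u=A_i\ot\overline{A_i}$ has norm at most $1$. Consequently, if $r_i\geq\eta$ on a set $\Omega$, then
\begin{equation}\label{eq:pd}
\sum_{z,z'\in\Omega}r_i(z^{-1}z')=\Big\|\sum_{z\in\Omega}\varrho(z)u\Big\|^2\geq\Big|\sum_{z\in\Omega}\langle u,\varrho(z)u\rangle\Big|^2\geq\eta^2|\Omega|^2 .
\end{equation}

The next lemma is a quantitative form of Rains' argument. It does not assume that $\Gamma_B$ is abelian.

\begin{lem}\label{lem:approx}
Take a $K$-matching, $B\in\cB$ and $i\in B$, and put $W=\pi_iL_B$. For all $g\in\Gamma_B$ and $x\in V_i$,
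\begin{equation}\label{eq:sums}
\sum_{x'\in V_i}r_i(x',g)\leq1,\qquad\sum_{g'\in\Gamma_B}r_i(x,g')\leq K^2 .
\end{equation}
Let $G$ be a subgroup of $W\times\Gamma_B$ such that $r_i$ vanishes on $(W\times\Gamma_B)\setminus G$. Then $G$ contains a set $Z=Z^{-1}$ containing the identity, and a subset $\Omega$ of a left translate of $Z$, such that
\[
|Z^t|\leq K^{Ct}|\Gamma_B|\ \ (t\geq1),\qquad|\Omega|\geq K^{-C}|\Gamma_B|,\qquad r_i\geq K^{-6}\text{ on }\Omega .
\]
\end{lem}
\begin{proof}
The first bound in \eqref{eq:sums} is Parseval's identity for the contraction $A_i^\dag g_iA_i$. For the second, let $Y=A_iw(x)^\dag A_i^\dag$, so that $Y=Q_iY$ and $\|Y\|_{\HS}^2\leq N_i$. By (M3), the Gram matrix of the operators $g_i\sqrt{\phi_i}$, $g\in\Gamma_B$, has absolute row sums at most $K$, and so has norm at most $K$. With (M2), this gives
\[
N_i^2\sum_gr_i(x,g)=\sum_g\big|\Tr\big[g_i\sqrt{\phi_i}\;\phi_i^{-1/2}Q_iY\big]\big|^2\leq K\|\phi_i^{-1/2}Q_iY\|_{\HS}^2\leq K^2N_i^2 .
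\]

The projection $\Pi=\mathbb{E}_{g\in\Gamma_B}g$ acts only on $B$ and fixes $\ket\phi$. Thus (M1) and \eqref{eq:marg} give
\[
K^{-2}\leq\bra\psi A_B^\dag\Pi A_B\ket\psi\leq\mathbb{E}_g\sum_{x\in L_B}\prod_{j\in B}\sqrt{r_j(x_j,g)}\leq\mathbb{E}_g\max_{x\in W}\sqrt{r_i(x,g)} .
\]
For the last step, choose two parties of $B$ other than $i$, which is possible since $|B|\geq3$. Apply the Cauchy--Schwarz inequality to their factors, using \eqref{eq:sums} and the injectivity of $\pi_j$ on $L_B$. The factors of any further parties are at most $1$.

It follows that for at least a fraction $K^{-2}-K^{-3}\geq K^{-3}$ of the elements $g$, there is $x(g)\in W$ with $r_i(x(g),g)\geq K^{-6}$. These pairs form a set $\Omega_0\subset G$ with $K^{-3}|\Gamma_B|\leq|\Omega_0|\leq|\Gamma_B|$. Let $\nu(y)$ count the pairs $z,z'\in\Omega_0$ with $z^{-1}z'=y$. We have $\sum_y\nu(y)r_i(y)\geq K^{-12}|\Omega_0|^2$ by \eqref{eq:pd}, and $\sum_{y\in G}r_i(y)^2\leq|\Gamma_B|$ by \eqref{eq:sums}. Hence
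\[
\sum_y\nu(y)^2\geq K^{-24}|\Omega_0|^4/|\Gamma_B|\geq K^{-27}|\Omega_0|^3 .
\]
Now apply the Balog--Szemer\'edi--Gowers theorem in $G$.
\end{proof}

When $\cK_i$ is a system of qudits, the maps $Y\mapsto w(y)Yw(x)^\dag$ are the Pauli operators of the space of operators $\cH_i\to\cK_i$. A \emph{stabilizer operator} is a joint eigenvector of a maximal commuting group of these maps. Equivalently, its Choi vector is a multiple of a stabilizer state.

\begin{prop}\label{prop:stash}
Take a $K$-matching whose groups $\Gamma_B$ generate an abelian group $\Gamma$ with $g^d=I$ for all $g\in\Gamma$.
\begin{enumerate}
\item[(1)] There is a $K^C$-matching $(A_i)$ with the same groups, and there are subspaces $V_i^0\subset V_i$ of index at most $K^C$, such that for every $x\in V_i^0$ some $g\in\Gamma$ satisfies $g_iA_i\propto A_iw(x)$.
\item[(2)] Suppose also that each $\cK_i$ consists of qudits of dimension $d$, that $\dim\cK_i\leq KN_i$, and that each $g_i$ is a Pauli operator up to a phase. Then there are stabilizer operators $A_i$ with $\|A_i\|\leq1$ and $|\bra\phi\bigotimes_iA_i\ket\psi|\geq K^{-C}$.
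\end{enumerate}
\end{prop}
\begin{proof}
Now $V_i\times\Gamma$ is a vector space over $\Zd$, and the maps $\cW(z)$ commute up to phases. Call a subspace \emph{isotropic} if its maps commute. Each joint eigenprojection of an isotropic subspace is an average of its maps multiplied by phases, so it does not increase the operator norm. Let
\[
J_i=\{z\in V_i\times\Gamma:\cW(z)A_i\propto A_i\}.
\]
This subspace is isotropic because $A_i\neq0$. We write $\mathrm{pr}$ for the projection of $V_i\times\Gamma$ onto $V_i$.

Fix $B\in\cB$ and $i\in B$, and put $W=\pi_iL_B$. We will change $A_i$ alone, so that the result is a $K^C$-matching, $J_i$ does not shrink, and $\mathrm{pr}\,J_i$ contains a subspace of $W$ of index at most $K^C$ in $W$.

\emph{Step 1: passing to the dual operator.} Define $D$ by $\langle D,Y\rangle=\bra\phi Y\ot\bigotimes_{j\neq i}A_j\ket\psi$ for all $Y$. For unit vectors $a\in\cH_i$ and $b\in Q_i\cK_i$,
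\[
|\bra bD\ket a|\leq N_i\sqrt{\bra b\phi_i\ket b\bra a\psi_i\ket a}\leq\sqrt K .
\]
Let $P_0$ be left multiplication by $Q_i$, followed by the joint eigenprojection of $J_i$ that fixes $A_i$. These two orthogonal projections commute. The operator $E=K^{-1/2}P_0D$ is a contraction. Since $P_0A_i=A_i$, we have $\|P_0D\|_2\geq|\langle D,A_i\rangle|\geq1/K$. For every orthogonal projection $P$ commuting with $P_0$,
\begin{equation}\label{eq:dual}
\langle D,PE\rangle=K^{1/2}\|PE\|_2^2 .
\end{equation}
In particular $\langle D,E\rangle\geq K^{-5/2}$, so replacing $A_i$ by $E$ gives a $K^3$-matching. Let $r$ be the function $r_i$ of this matching.

\emph{Step 2: finding a subspace.} Let $G$ consist of the $z\in W\times\Gamma_B$ for which $\cW(z)$ commutes with $\cW(J_i)$. For any other $z$, the map $\cW(z)$ moves $E$ to a different eigenspace of $J_i$, so $r(z)=0$. Take $Z$ and $\Omega$ from Lemma~\ref{lem:approx}. Since $|Z|\geq|\Omega|$, we have $|Z+Z|\leq K^C|Z|$. The polynomial Freiman--Ruzsa theorem gives a subspace $G_0\subset G$ with $|G_0|\leq K^C|\Gamma_B|$, one of whose cosets contains a set $\Omega'\subset\Omega$ with $|\Omega'|\geq K^{-C}|\Gamma_B|$. By \eqref{eq:pd},
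\begin{equation}\label{eq:mass}
\sum_{z\in G_0}r(z)\geq\frac1{|\Omega'|}\sum_{z,z'\in\Omega'}r(z'-z)\geq K^{-C}|\Gamma_B| .
\end{equation}

\emph{Step 3: making it isotropic.} Let $J$ be a maximal isotropic subspace of $G_0$. Choose phases so that $\cW$ restricts to a representation of $J$. Decompose $E=\sum_\chi E_\chi$ according to the characters of $J$, and put $e_\chi=\|E_\chi\|_2^2$, so that $\sum_\chi e_\chi\leq1$. For $z\in G_0$, the map $\cW(z)$ sends the eigenspace of $\chi$ to that of $\chi\chi_z$, where $\chi_z$ is given by the commutation phases. By maximality of $J$, different cosets $z+J$ give different $\chi_z$. Orthogonality of characters gives
\[
\sum_{h\in J}r(z+h)=|J|\sum_\chi|\langle E_{\chi\chi_z},\cW(z)E_\chi\rangle|^2\leq|J|\sum_\chi e_{\chi\chi_z}e_\chi .
\]
Summing over the cosets, we obtain
\[
\sum_{z\in G_0}r(z)\leq\min\big\{|J|,\ |G_0|\max_\chi e_\chi\big\}.
\]
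By \eqref{eq:mass}, $|J|\geq K^{-C}|\Gamma_B|$, and $e_\chi\geq K^{-C}$ for some $\chi$.

\emph{Step 4: the new operator.} Replace $A_i$ by the contraction $E_\chi$. Since $J\subset G$, the projection onto the eigenspace of $\chi$ commutes with $P_0$. So we have a $K^C$-matching by \eqref{eq:dual}, and the new $J_i$ contains both the old $J_i$ and $J$. The new function $r_i$ equals $e_\chi^2$ on $J$. By the second bound in \eqref{eq:sums}, at most $K^C$ elements of $J$ have first coordinate zero. Therefore $|\mathrm{pr}\,J|\geq K^{-C}|\Gamma_B|$. By (M3) and $|W|=|L_B|$, the index of $\mathrm{pr}\,J$ in $W$ is at most $K^C$, as required.

Perform these four steps once for each of the at most $m2^m$ pairs $(i,B)$. Each round replaces $K$ by a fixed power of $K$. By the MSC \eqref{eq:msc}, the final subspace $V_i^0=\mathrm{pr}\,J_i$ has index at most $K^C$. This proves (1).

In the setting of (2), the operator $A_i$ from (1) is a joint eigenvector of a commuting group of Pauli maps of order at least $K^{-C}N_i^2$, counted modulo phases. Extend it to a maximal commuting group, which has order $N_i\dim\cK_i\leq KN_i^2$. Under the larger group, $A_i$ splits into at most $K^{C+1}$ eigencomponents. Each is a stabilizer operator of norm at most $1$. Expand $\bra\phi\bigotimes_iA_i\ket\psi$ in these components and keep the largest term.
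\end{proof}

\begin{rethm}[Restatement of Theorem~\ref{thm:robust}]
If $\psi$ and $\phi$ are pure stabilizer states of the same system and $\psi$ satisfies the MSC, then $(\Lambda(\psi,\phi)/2)^C\leq\LC(\psi,\phi)\leq\Lambda(\psi,\phi)$, where $C=C(m,d)$.
\end{rethm}
\begin{proof}
The upper bound is immediate. Write $\Lambda=\Lambda(\psi,\phi)$. For every set $B$, let $\Gamma_B$ be the group of Pauli stabilizers of $\phi$ supported in $B$. Equation~\eqref{eq:marg} and the first inequality in \eqref{eq:uhl} give
\[
\Lambda^2\leq\min\{|\Gamma_B|/|L_B|,\ |L_B|/|\Gamma_B|\}.
\]
For $i\in B\in\cB$ we have $L_{\{i\}}=L_{B\setminus\{i\}}=0$. Hence
\[
\sum_{g\in\Gamma_B}|\Tr[g_i\phi_i]|=|\Gamma_{\{i\}}|\,|\Gamma_{B\setminus\{i\}}|\leq\Lambda^{-4}.
\]
The only nonzero eigenvalue of $\phi_i$ is $|\Gamma_{\{i\}}|/N_i$. So the optimal contractions, composed with the support projections of the $\phi_i$, form a $K$-matching with $K=2\Lambda^{-4}$. Proposition~\ref{prop:stash}(2) gives stabilizer operators $A_i$ with overlap at least $K^{-C}$.

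A stabilizer operator on $\cH_i$ of norm at most $1$ has the form $\lambda U\Pi$, where $|\lambda|\leq1$, $U$ is Clifford and $\Pi$ projects onto a stabilizer code. This is the normal form of bipartite stabilizer states~\cite{Fattal}, which holds for every prime $d$ by Witt's theorem, applied to the Choi vector. The projection $\Pi$ is an average of Pauli operators with phases. By linearity, we can therefore replace each $A_i$ in turn by a Clifford unitary without decreasing the overlap.
\end{proof}

\section{Rigidity under asymptotic conversion}

We first describe the states equivalent to a GHZ state. The statement is close to Thapliyal's results on multiseparable states~\cite{Thapliyal}.

\begin{lem}\label{lem:ghz}
Let $\gamma=s^{-1/2}\sum_{y=1}^s\ket{y\cdots y}$ have $q\geq3$ parties, and suppose that $\gamma\sim_R\tau$. Then
\[
\tau=\sum_y\sqrt{p_y}\,a_{1,y}\ot\cdots\ot a_{q,y},
\]
where $p_y>0$, each family $(a_{j,y})_y$ is orthonormal, and $p$ has entropy $H(p)=R^{-1}\log s$.
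\end{lem}
\begin{proof}
The canonical purification of $\gamma_{12}$ is a four-party GHZ state. By Lemma~\ref{lem:inv}, every nonempty proper set of parties of $\tau$, and also of $\sqrt{\tau_{12}}$, has entropy $S=R^{-1}\log s$. In particular $I(1:2|1')=0$ in $\sqrt{\tau_{12}}$. A bipartite state with an extension of zero conditional mutual information is separable~\cite{HJPW}. So $\tau_{12}=\sum_v\mu_v\,\alpha_v\ot\beta_v$ for some states $\alpha_v,\beta_v$ and weights $\mu_v>0$. Data processing gives
\[
S=I(1:2)\leq S-\sum_v\mu_vS(\alpha_v).
\]
Hence every $\alpha_v$ is pure, and likewise every $\beta_v$.

A separable state is majorized by each of its marginals~\cite{NK}. Since $S(\tau_{12})=S(\tau_1)$, these two states have the same nonzero spectrum. Therefore
\[
0=\Tr\tau_1^2-\Tr\tau_{12}^2=\sum_{v,v'}\mu_v\mu_{v'}\Tr[\alpha_v\alpha_{v'}]\big(1-\Tr[\beta_v\beta_{v'}]\big),
\]
and the same holds with $\alpha$ and $\beta$ exchanged. So any two terms of the decomposition are either equal, or orthogonal on both parties. After merging equal terms, we get $\tau=\sum_y\sqrt{p_y}\,a_{1,y}\ot a_{2,y}\ot t_y$, with three orthonormal families and $H(p)=S$. For $j\geq3$, the equality $S=S(\tau_{1j})=H(p)+\sum_yp_yS((t_y)_j)$ shows that each $(t_y)_j$ is pure. The equality $S(\tau_j)=H(p)$ shows that these pure states are orthogonal.
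\end{proof}

The next lemma constructs exact symmetries of a single copy of $\phi$. From now on we restrict each $\cK_i$ to the support of $\phi_i$, which does not change $\Lambda$.

\begin{lem}\label{lem:sym}
Let $\psi$ satisfy the MSC and let $\psi\sim_R\phi$. For $B\in\cB$, let $\Gamma_B$ be the group of all product unitaries on $B$ that fix $\ket\phi$. Then $\Gamma_B$ is finite, with $R\log|\Gamma_B|=\log|L_B|$, and $\Tr[g_j\phi_j]=0$ for all $j\in B$ and all $g\in\Gamma_B$ other than $I$. The groups of different sets in $\cB$ commute with each other.
\end{lem}
\begin{proof}
By \eqref{eq:marg} and the injectivity of $\pi_j$ on $L_B$, the state $\sqrt{\psi_B}$ becomes a GHZ state with $|L_B|$ terms when each $j$ is merged with $j'$. Lemmas~\ref{lem:inv} and~\ref{lem:ghz} give
\begin{equation}\label{eq:odeco}
\tau:=\sqrt{\phi_B}=\sum_y\sqrt{p_y}\bigotimes_{j\in B}a_{j,y},\qquad H(p)=R^{-1}\log|L_B|,
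\end{equation}
where, for each $j$, the operators $a_{j,y}$ are orthonormal in the Hilbert--Schmidt inner product.

\emph{Unitary factors.} Take distinct $i,j\in B$. Since $|B|\geq3$, the reduced state of $\tau$ on $j,i,i'$ is $\sum_yp_y\,a_{j,y}a_{j,y}^\dag\ot\proj{a_{i,y}}$. For $\sqrt{\psi_B}$, the corresponding state has $I(j:ii')=0$, because Pauli operators are unitary. By Lemma~\ref{lem:inv} the same holds for $\tau$. Thus $a_{j,y}a_{j,y}^\dag=\phi_j$ for all $y$. Using $j'$ in place of $j$ gives $a_{j,y}^\dag a_{j,y}=\phi_j$. Hence $a_{j,y}=u_{j,y}\sqrt{\phi_j}$, where $u_{j,y}$ is a unitary commuting with $\phi_j$.

Put $u_y=\bigotimes_ju_{j,y}$ and $\sigma=\bigotimes_{j\in B}\phi_j$. Then $\tau=\sum_y\sqrt{p_y}\,u_y\sqrt\sigma$ commutes with $\sigma$. By Lemma~\ref{lem:inv}, the relative entropy satisfies
\begin{equation}\label{eq:sat}
D(\phi_B\|\sigma)=\sum_{j\in B}S(\phi_j)-S(\phi_B)=R^{-1}\log|L_B|=H(p).
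\end{equation}

\emph{Saturation of an uncertainty principle.} We show that \eqref{eq:sat} forces $u_y\ket\phi=\ket\phi$. Let $e_\lambda$ be a joint eigenbasis of $\phi_B$ and $\sigma$ on the support of $\phi_B$, with eigenvalues $q_\lambda$ and $\sigma_\lambda$. The matrix $O_{\lambda y}=\sqrt{\sigma_\lambda}\bra{e_\lambda}u_y\ket{e_\lambda}$ consists of the inner products between the orthonormal families $\proj{e_\lambda}$ and $u_y\sqrt\sigma$. So $\|O\|\leq1$. The expansions of $\tau$ in these two families give
\[
\sum_yO_{\lambda y}\sqrt{p_y}=\sqrt{q_\lambda},\qquad\sum_\lambda\sqrt{q_\lambda}\,O_{\lambda y}=\sqrt{p_y}.
\]
Consider the entire function
\[
h(z)=\sum_{\lambda,y}(q_\lambda p_y)^{(1+z)/2}\,\sigma_\lambda^{-z/2}\,O_{\lambda y}.
\]
We have $|h|\leq1$ on $\mathrm{Re}\,z=0$ because $\|O\|\leq1$, and on $\mathrm{Re}\,z=1$ because $|O_{\lambda y}|\leq\sqrt{\sigma_\lambda}$. By the three-lines theorem, $|h|\leq1$ on the strip between them. Also $h(0)=1$, and $h'(0)$ is a positive multiple of $D(\phi_B\|\sigma)-H(p)$. This gives the uncertainty principle $D(\phi_B\|\sigma)\leq H(p)$, and \eqref{eq:sat} says that $h'(0)=0$.

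If $h$ were not constant, then $h(z)=1+\kappa z^t+O(z^{t+1})$ with $\kappa\neq0$ and $t\geq2$. Some ray from $0$ into the strip has $\mathrm{Re}(\kappa z^t)>0$, which contradicts $|h|\leq1$. So $1=h(1)=\sum_yp_y\bra\phi u_y\ket\phi$, and every $u_y$ lies in $\Gamma_B$.

\emph{There are no other symmetries.} For $g\in\Gamma_B$ we have $g^\dag\tau=\tau$, so $\Tr[\sqrt\sigma g^\dag\tau]$ does not depend on $g$. For $g=u_y$ it equals $\sqrt{p_y}$, so $p$ is uniform. Then \eqref{eq:odeco} gives, for every $g\in\Gamma_B$,
\[
\sum_y\prod_{j\in B}c_{j,y}=1,\qquad\text{where }c_{j,y}=\Tr[\sqrt{\phi_j}g_j^\dag a_{j,y}],\quad\sum_y|c_{j,y}|^2\leq1 .
\]
Fix $i\in B$ and apply the Cauchy--Schwarz inequality to two other parties. It shows that $|c_{i,y}|=1$ for some $y$. All other $c_{i,y'}$ then vanish, so $\prod_jc_{j,y}=1$, which means $g=u_y$. Thus $\Gamma_B=\{u_y\}$ and $\log|\Gamma_B|=H(p)$. The identity is one of the $u_y$, so orthogonality of the $a_{j,y}$ gives $\Tr[g_j\phi_j]=0$ for $g\neq I$.

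Finally, let $B'\in\cB$ differ from $B$. By minimality there is $j\in B\setminus B'$. The commutator of an element of $\Gamma_B$ with an element of $\Gamma_{B'}$ lies in $\Gamma_B$, and its factor at $j$ is a scalar. By the previous paragraph it is the identity.
\end{proof}

\begin{lem}\label{lem:stab}
If $\psi$ satisfies the MSC and $\psi\sim_R\phi$, then $t_i=n_i/R$ is an integer for each $i$. In suitable local bases, $\phi$ is a stabilizer state with $t_i$ qudits of dimension $d$ at party $i$.
\end{lem}
\begin{proof}
Work along the sequence $(k,l)$ that defines $\psi\sim_R\phi$. We claim that there is a $K$-matching from $\psi^{\ot k}$ to $\phi^{\ot l}$ with $K=2^{o(k)}$, whose groups are the direct powers $\Gamma_B^l$. Condition (M3) follows from Lemma~\ref{lem:sym}. By Lemma~\ref{lem:inv}, $lS(\phi_i)=k\log N_i+o(k)$. Compose the optimal contractions with the $\delta$-typical projections of the $\phi_i^{\ot l}$. This changes the overlap by an exponentially small amount. Letting $\delta\to0$ slowly enough gives (M1) and (M2).

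\emph{The groups are abelian of exponent $d$.} Fix $i\in B\in\cB$. Apply Lemma~\ref{lem:approx} to this matching, with $G=W\times\Gamma_B^l$. By \eqref{eq:sums}, both coordinate projections are at most $K^8$-to-one on $\Omega$. So the images $Z_1\subset W$ and $Z_2\subset\Gamma_B^l$ of $Z$ both have size at least $K^{-C}|\Gamma_B|^l$.

Let $t=\max(d,4)$ and $\Delta=\{g:(0,g)\in Z^t\}$. Multiplying $\{0\}\times\Delta$ by one element of $Z$ above each point of $Z_1$ gives distinct elements of $Z^{t+1}$. Hence $|\Delta|\leq|Z^{t+1}|/|Z_1|\leq2^{o(k)}$. Since $W$ is abelian of exponent $d$, the set $\Delta$ contains $g^d$ and $ghg^{-1}h^{-1}$ for all $g,h\in Z_2$.

So for uniform $g\in\Gamma_B^l$, the power $g^d$ takes some value with probability at least $2^{-o(l)}$. The $l$ coordinates of $g$ are independent, so the $d$th power map must be constant on $\Gamma_B$. Its value is then $I$. The same argument applies to commutators. With Lemma~\ref{lem:sym}, this shows that the $\Gamma_B$ generate an abelian group $\Gamma$ of exponent $d$.

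\emph{The local spaces are qudits.} The factors $g_i$, $g\in\Gamma$, commute up to $d$th roots of unity. These phases define an alternating form on $\Gamma$, whose rank we call $2t_i$. Apply Proposition~\ref{prop:stash}(1). The relations $g_iA_i\propto A_iw(x)$, with $A_i\neq0$, preserve commutation phases. The symplectic form on $V_i^0$ has rank at least $2n_ik-o(k)$, and the form on $\Gamma^l$ has rank $2t_il$. Hence $t_i\geq n_i/R$.

A symplectic basis gives a factorization $\cK_i=(\mathbb{C}^d)^{\ot t_i}\ot\cK_i'$ in which, up to phases, the $g_i$ include all Pauli operators of the first factor. The state $\phi_i$ commutes with them, so $\phi_i=d^{-t_i}I\ot\phi_i'$. But $S(\phi_i)=(n_i/R)\log d$. Therefore $t_i=n_i/R$ and $\phi_i'$ is pure. Since $\phi_i$ has full rank, $\cK_i'=\mathbb{C}$. Every $g_i$ commutes up to phases with all Pauli operators, so it is a Pauli operator up to a phase.

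\emph{The state is a stabilizer state.} Now $\dim\cK_i^{\ot l}\leq2^{o(k)}N_i^k$, so Proposition~\ref{prop:stash}(2) applies after enlarging $K$. Stabilizer operators map $\psi^{\ot k}$ to a multiple of a stabilizer state $\xi$. With $n'=\sum_it_i$, we obtain
\[
2^{-o(l)}\leq|\langle\xi|\phi^{\ot l}\rangle|^2\leq\mathbb{E}_{x\in L^\xi}|\Xi_{\phi^{\ot l}}(x)|\leq\Big(d^{-n'}\sum_x|\Xi_\phi(x)|^4\Big)^{l/4}.
\]
Hence $d^{-n'}\sum_x|\Xi_\phi(x)|^4\geq1=d^{-n'}\sum_x|\Xi_\phi(x)|^2$. Since $|\Xi_\phi|\leq1$, it takes only the values $0$ and $1$.
\end{proof}

The two remaining lemmas are linear algebra and do not need the MSC.

\begin{lem}\label{lem:hom}
Let $\psi$ and $\phi$ be pure stabilizer states of the same system. If $\LC(\psi^{\ot t},\phi^{\ot t})\geq2^{-o(t)}$ along a sequence $t\to\infty$, then $L^\psi\cong L^\phi$.
\end{lem}
\begin{proof}
Two stabilizer states with subspaces $L$ and $L'$ have squared overlap at most $|L\cap L'|/|L|$. So there are local symplectic maps $f=\bigoplus_if_i$ for which $M=f\big((L^\psi)^{\oplus t}\big)\cap(L^\phi)^{\oplus t}$ has codimension $o(t)$ in both subspaces.

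Regard a subspace $L$, with the maps $\pi_i$ to the local phase spaces, as a representation $\mathbf L$ of the star quiver. Local isomorphism is then isomorphism of representations. The representation $\mathbf M$ embeds in both $(\mathbf L^\psi)^{\oplus t}$ and $(\mathbf L^\phi)^{\oplus t}$, with quotients of dimension $o(t)$. For any fixed representation $\mathbf N$, left exactness of $\Hom$ gives
\[
t\dim\Hom(\mathbf N,\mathbf L^\psi)=\dim\Hom(\mathbf N,\mathbf M)+o(t)=t\dim\Hom(\mathbf N,\mathbf L^\phi)+o(t).
\]
So $\dim\Hom(\mathbf N,\mathbf L^\psi)=\dim\Hom(\mathbf N,\mathbf L^\phi)$ for every finite-dimensional $\mathbf N$. By Auslander's theorem~\cite{Auslander}, these numbers determine a finite-dimensional module over a finite-dimensional algebra up to isomorphism.
\end{proof}

\begin{lem}\label{lem:conv}
If $\psi$ and $\phi$ are pure stabilizer states with $L^\psi\cong L^\phi$, then $\psi^{\ot5}\ot\phi$ and $\psi\ot\phi^{\ot5}$ are LC equivalent. For odd $d$, so are $\psi^{\ot4}$ and $\phi^{\ot4}$. For every prime $d$, the states $\psi$ and $\phi$ are reversibly interconvertible at rate $1$.
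\end{lem}
\begin{proof}
Let $f=\bigoplus_if_i$ map $L^\psi$ onto $L^\phi$. Define $\tilde f=\bigoplus_i\tilde f_i$ by $[f_ix,\tilde f_iy]=[x,y]$. Each of the two subspaces equals its symplectic complement, so $\tilde f$ also maps $L^\psi$ onto $L^\phi$.

The subspace of $\psi^{\ot5}$ is $L^\psi\ot\Zd^5$, and the symplectic form on five copies is the tensor product of $[\cdot,\cdot]$ with the dot product. We can write $\Zd^5$ as the orthogonal sum of a line spanned by a vector $e$ with $e\cdot e=1$, and a space $E_1\oplus E_2$, where the dot product vanishes on each of the planes $E_1$ and $E_2$. For odd $d$, take $e$ to be the last basis vector, and use that the sum of four squares is a hyperbolic form. For $d=2$, take $e=(1,1,1,1,1)$, and use that the dot product is alternating and nondegenerate on $e^\perp$.

The map equal to $f\ot I$ on $V\ot E_1$ and to $\tilde f\ot I$ on $V\ot E_2$ is local and symplectic. It carries $L^\psi\ot(E_1\oplus E_2)$ onto $L^\phi\ot(E_1\oplus E_2)$. Hence there is one stabilizer state $\eta$ such that $\psi^{\ot5}$ is LC equivalent to $\psi\ot\eta$ and $\phi^{\ot5}$ is LC equivalent to $\phi\ot\eta$. For odd $d$, $\eta$ is LC equivalent to both $\psi^{\ot4}$ and $\phi^{\ot4}$. This proves the first two claims.

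Given one copy of $\phi$, the parties can therefore convert all but a bounded number of their copies of $\psi$ into copies of $\phi$. It remains to prepare that copy. The two states have the same entropies, so they factor over the same partition of the parties into blocks, with every cut of a block having positive entropy. The assisted distillation rate between two parties is the minimum entropy of a cut separating them~\cite{HOW}. So $o(k)$ copies of $\psi$ yield, with vanishing error, enough Bell pairs within each block to distribute $\phi$ by teleportation. The reverse conversion is the same.
\end{proof}

\begin{rethm}[Restatement of Theorem~\ref{thm:main}]
Let $\psi$ be a pure stabilizer state with the MSC, let $\phi$ be any pure state of the same parties, and let $R>0$. Then conditions (a)--(d) are equivalent. They imply that $\psi^{\ot4a}$ and $\phi^{\ot4b}$ are LC equivalent with the catalyst $\psi^{\ot a}\ot\phi^{\ot b}$, and without it for odd $d$.
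\end{rethm}
\begin{proof}
Entropies do not increase under asymptotic LOCC~\cite{BPRST}, so (a) implies (b). Lemma~\ref{lem:locc} shows that (b) implies (c).

Assume (c). By Lemma~\ref{lem:stab}, $R=b/a$ is rational, $\phi$ is a stabilizer state up to local isometries, and $\psi^{\ot a}$ and $\phi^{\ot b}$ have the same number of qudits at each party. Let $t=\lceil\max(k/a,l/b)\rceil$. Adding one copy to either argument of $\Lambda(\psi^{\ot k},\phi^{\ot l})$ loses at most a constant factor, since local contractions can project onto a product state or prepare one. Passing from $(k,l)$ to $(at,bt)$ adds $o(t)$ copies, so $\Lambda(\psi^{\ot at},\phi^{\ot bt})\geq2^{-o(t)}$. By Theorem~\ref{thm:robust}, the same holds for $\LC$. Lemma~\ref{lem:hom}, applied to $\psi^{\ot a}$ and $\phi^{\ot b}$, gives (d).

Lemma~\ref{lem:conv}, applied to the same two states, shows that (d) implies (a) and the final assertion.
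\end{proof}

If Corollary~\ref{cor:sc} failed, letting $c\to0$ would give a sequence as in (b), and hence (d). Corollary~\ref{cor:graph} is the case $R=1$, $d=2$, $n_i=1$ of Theorem~\ref{thm:main}.

\section{Examples}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) Let $|B|=m/2+1\geq3$. Every proper subset of $B$ is maximally mixed, and so is the complement of $B$. By \eqref{eq:marg}, $B$ is a minimal support and $\dim L_B=2n_1$. So the injective map $\pi_i:L_B\to V_i$ is onto for each $i\in B$.

(ii) For qubits, the case of girth at least $5$ is in~\cite{ZCCC}. Let $N(v)$ be the set of neighbors of $v$, and let $B_v=N(v)\cup\{v\}$. In both families, for each $u\in N(v)$ there is a vertex $u^*\notin B_v$ whose only neighbor in $B_v$ is $u$. For girth at least $5$, take any neighbor of $u$ other than $v$. In a lattice, take $u^*=2u-v$.

The stabilizer group is generated by the operators $s_u=X_u\prod_{u'\in N(u)}Z_{u'}$. Suppose that $\prod_us_u^{c_u}$ is supported in $B_v$. Then $c_u=0$ outside $B_v$. For $u\in N(v)$, the factor at $u^*$ is $Z^{c_u}$, so $c_u=0$ as well. Hence $B_v\in\cB$. At the vertex $v$, the generator $s_v$ supplies $X$, and the generator of a neighbor supplies $Z$.

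(iii) Let $L$ be the subspace of a uniformly random stabilizer state. A nonzero vector lies in $L$ with probability $1/(2^m+1)$. Two distinct nonzero vectors both lie in $L$ with probability $1/((2^m+1)(2^{m-1}+1))$ if they commute, and with probability $0$ otherwise.

Let $s=\lfloor m/4\rfloor\geq3$. The probability that some set $B$ of size $s$ has $\dim L_B\geq2$ is at most $\binom ms16^s2^{1-2m}=2^{-\Omega(m)}$.

Now fix $i$ and a nonzero $v\in V_i$. Let $\Sigma$ be the set of vectors $x$ supported on exactly $s$ parties, with $x_i=v$. The mean of $|L\cap\Sigma|$ is
\[
\mu=\binom{m-1}{s-1}\frac{3^{s-1}}{2^m+1}=2^{\Omega(m)}.
\]
The matrix $((-1)^{[x,y]})_{x,y\in V}$ has norm $2^m$. So at most $(|\Sigma|^2+2^m|\Sigma|)/2$ ordered pairs in $\Sigma$ commute, and the variance of $|L\cap\Sigma|$ is at most $2\mu$. By Chebyshev's inequality, $L\cap\Sigma$ is empty with probability at most $2/\mu$. A union bound shows that, except with probability $2^{-\Omega(m)}$, each of the $3m$ pairs $(i,v)$ has an element $x\in L\cap\Sigma$, and the support of each such $x$ is minimal.
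\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
Any two of $x,y,x+y,x+Ty$ determine the other two. So $\psi_T$ is a perfect tensor and satisfies the MSC. Its $X$-type stabilizers are labeled by $(x,y,x+y,x+Ty)$, and its $Z$-type stabilizers by $(-u-v,\,-u-T^{\top}v,\,u,\,v)$.

The elements of $L$ that vanish at party $1$ define a bijection $V_3\to V_4$. Those that vanish at party $2$ define a bijection $V_4\to V_3$. The composition is $T\oplus T^\top$, and a local isomorphism conjugates it by $f_3$. By Theorem~\ref{thm:main}, reversibility therefore implies that $T\oplus T^\top$ is similar to $T'\oplus T'^\top$. Every matrix is similar to its transpose, so $T$ and $T'$ have the same elementary divisors.

Conversely, if $T'=UTU^{-1}$, then applying $\ket x\mapsto\ket{Ux}$ at every party maps $\psi_T$ to $\psi_{T'}$.
\end{proof}

\end{document}
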